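# A derivative-free projection method that solves strongly monotone equations at nearly the Krylov rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $W$ be a compact convex subset of the open right half-plane. For linear systems with field of values in $W$, Krylov methods need about $N_W\log(1/\varepsilon)$ steps in the worst case, where $N_W$ is given by the Green function of $W$. We prove that $N_W^{1+o(1)}\log(1/\varepsilon)$ function evaluations suffice for every locally Lipschitz map on $\mathbb R^n$ whose Jacobians have field of values in $W$. The bound is global, independent of the dimension and uniform in $W$. It is attained by one derivative-free projection method that does not know $W$ and stores polylogarithmically many vectors in $N_W$. The field of values may be taken in an unknown inner product, at a cost polylogarithmic in its distortion. In high dimension, no deterministic method can improve the bound by more than the factor $N_W^{o(1)}$.

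**KEYWORDS:** monotone equations, field of values, Green function, evaluation complexity

**MSC2020:** 65H10 90C60 47H05

## INTRODUCTION

We study the problem
$$F(x)=0,\quad x\in\Omega, \tag{1}$$
where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is accessible only through its values.

For monotone $F$, Yuan [1] combined the hyperplane projection of Solodov and Svaiter [2] with a spectral version of the CG_DESCENT direction [3], built from secant pairs of the shifted map $F+rI$. The method has many relatives; see [4] for a recent one. They are motivated by the speed and low storage of conjugate gradients, but their convergence theorems do not establish that speed. This leaves a basic question: how much of the speed of Krylov methods survives when the equation is nonlinear and has no potential?

For linear systems there is a precise benchmark. The field of values of a matrix is
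$$\mathcal W(A)=\{\zeta^*A\zeta:\ \zeta\in\mathbb C^n,\ \|\zeta\|=1\}.$$
Call $W\subset\{\operatorname{Re}z>0\}$ *admissible* if it is compact, convex, symmetric about the real axis and not a point. Let $g$ be the Green function of its complement with pole at infinity, and put
$$g_W=g(0),\qquad N_W=\max\{1,1/g_W\}.$$
If $\mathcal W(A)\subseteq W$, then $k$ steps of GMRES multiply the residual by at most $3e^{-kg_W}$ [5, 6]. Depending on the shape of $W$, the order of $N_W$ ranges from the square root of the condition number $\kappa$ to $\kappa$ itself.

For nonlinear maps, the two ends of this range are classical. The extragradient method needs $O(\kappa\log(1/\varepsilon))$ evaluations [7], and accelerated methods need $O(\sqrt\kappa\log(1/\varepsilon))$ for gradients [8]. Intermediate global bounds are known when $F$ is supplied as a gradient plus a separately accessible remainder [9, 10]. Azizian et al [11] and Bollapragada et al [12] exploit the shape of the spectrum or the field of values, but those analyses concern linear iterations or behaviour near a solution.

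In this paper we extend the linear benchmark to nonlinear maps, globally and for every admissible shape. Suppose that $F$ is locally Lipschitz, that $\mathcal W(F'(x))\subseteq W$ almost everywhere, and that (1) is solvable. Every Lipschitz, strongly monotone map has such a set $W$.

- Theorem 1 gives a single low-storage method that reduces the residual by a factor $\varepsilon\le1/2$ in $N_W^{1+o(1)}\log(1/\varepsilon)$ evaluations. It is given no information about $W$. It also applies when the hypothesis holds in an unknown inner product, at a cost polylogarithmic in the distortion.
- Theorem 2 shows that, in high dimension, every deterministic method needs $\log(1/\varepsilon)/g_W$ evaluations, already for affine maps.

Thus nonlinearity, limited storage and ignorance of $W$ together cost at most a subpolynomial factor. The method evaluates $F$ outside $\Omega$, and its constants are large. It is a complexity result, and we make no claim of practical efficiency.

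The method uses a ladder of shifts $F+r_jI$. A larger shift puts the field of values in a narrower sector, which permits more momentum. In place of a potential, the analysis uses an isoperimetric inequality based on the Douglas integral [13]. We also borrow accelerated proximal iteration [14], stability multipliers and their continuation argument [15, 16], exponential weighting [17], and rational approximation of fractional powers [18].

The next section defines the method. The third section proves both bounds, and the last gives examples.

## ALGORITHM

Throughout, $C$ denotes absolute constants, $\ell_0$ is a sufficiently large absolute constant, and $P_\Omega$ is the Euclidean projection onto $\Omega$. Put
$$p(\theta)=\frac{\pi}{2\pi-2\theta},\qquad 0\le\theta\le\frac\pi2 .$$
Then $1/2\le p\le1$ and $0<p'\le2/\pi$.

A *plan* consists of a number $\ell\ge\ell_0$, shifts $r_0,\dots,r_J>0$ with $J\ge1$, and angles $\theta_0,\dots,\theta_{J-1}\in[1/\ell,\pi/2]$. We require $r_{j+1}\ge2r_j$ and $r_J/r_0\le e^\ell$. In particular, $J\le2\ell$.

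Each level $j<J$ has its own momentum coefficients. Write $r=r_j$, $\Lambda=r_{j+1}/r_j$ and $\theta=\theta_j$, and set
$$\nu=\ell^{-9}\Lambda^{-p(\theta)},\qquad \lambda=\frac{1+\nu}{1-\nu},\qquad \gamma=\max\Big\{0,\ 1-\frac{2\theta}\pi-\frac6{\pi\ell}\Big\}.$$
Let $I=\lfloor\ell\log(\ell^{-8}/\nu)\rfloor$. For $\alpha\in[0,1]$ define
$$a_0=\nu,\quad b_0=\nu^{1-\alpha},\qquad a_i=\ell^4\nu e^{(i-1)/\ell},\quad b_i=a_ie^{\alpha\gamma/\ell}\quad(1\le i\le I),$$
$$V(\sigma)=\prod_{i=0}^I\frac{\sigma+a_i}{\sigma+b_i}.$$
Choose $\alpha$ so that $V(1)/V(\nu)=2\Lambda-1$; Lemma 3 shows that this is possible. The coefficients $\psi_i$ are given by
$$\Psi(z)=\frac r{V(\nu)}\,V\Big(\frac{\lambda-z}{\lambda+z}\Big)=\sum_{i\ge0}\psi_iz^i .$$
They satisfy
$$\Psi(1)=r_j,\qquad \psi_0+r_j=2r_{j+1}. \tag{2}$$

For a base point $y$, let $F_y(u)=F(y+u)-F(y)$. The following procedure $S_j(w)$ approximately solves $F_y(u)+2r_ju=w$.

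- If $j=J$, start from $u=0$ and apply $u\leftarrow(w-F_y(u))/(2r_J)$ a total of $\lceil\ell^3\rceil$ times.
- If $j<J$, compute the following for $0\le k<\lceil\ell^3/\nu\rceil$ and return the last $u_k$:
$$w_k=w-\sum_{i=1}^k\psi_iu_{k-i},\qquad u_k=S_{j+1}(w_k). \tag{3}$$

One *step of the plan* replaces $y$ by $y+S_0(-F(y))$. The number of evaluations in a step is determined by the plan.

**Algorithm 1**

Step 1: Choose $x_0\in\Omega$ and a unit vector $s$. Set $r_*=\|F(x_0+s)-F(x_0)\|$, $B=e^{\ell_0}$ and $k=0$.

Step 2: If $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$, stop. Otherwise set $\ell=4\log B$, $h=\lceil\sqrt{\ell/\log\ell}\,\rceil$ and $\Lambda=B^{1/h}$.

Step 3: Consider all plans with $1\le J\le4h$, with shifts $r_j=r_*\Lambda^{i+j}$ for an integer $|i|<B$, and with nonincreasing angles that are positive multiples of $\pi/(2h)$.

Step 4: For each plan in turn, start at $y=x_k$ and take as many complete steps as $B/(1+|i|)$ evaluations allow. Then evaluate $F(P_\Omega y)$. Keep the projected point with the smallest residual.

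Step 5: If that residual is at most $\|F(x_k)\|/2$, call the point $x_{k+1}$ and increase $k$. Otherwise double $B$. Go to Step 2.

**Remark 1** The history in (3) need not be stored. The function $\Psi$ is a product of $I+1$ rational functions of degree one, so the convolution is a cascade of $I+1$ recurrences with one stored vector each. Since $I\le\ell\log(\ell\Lambda)$, Algorithm 1 stores $O(\ell^2)$ vectors.

## GLOBAL CONVERGENCE

**Assumption H** The map $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and has a zero $x^*\in\Omega$. There are an admissible set $W$ and an invertible real matrix $T$ such that
$$\mathcal W\big(TF'(x)T^{-1}\big)\subseteq W\quad\text{for almost every }x.$$

Write
$$\chi=\|T\|\|T^{-1}\|,\qquad \mu=\min_W\operatorname{Re}z,\qquad L=2\max_W|z|,\qquad \kappa=L/\mu,$$
$$\theta_W(r)=\max_{z\in W}\arg(z+r).$$
The function $\theta_W$ is nonincreasing.

When $T$ is the identity, $F$ is $\mu$-strongly monotone and $L$-Lipschitz. Indeed, the norm of a matrix is at most twice its numerical radius, and mollification preserves inclusion of the field of values in a closed convex set.

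Call a Lipschitz map $G$ *$\theta$-sectorial*, where $0<\theta\le\pi/2$, if $\mathcal W(G'(x))$ lies in the closed sector $|\arg z|\le\theta$ almost everywhere. With $\tau=\cot\theta$ and $A=G'(x)$, this means
$$\tau\,|\xi^{\mathrm T}A\zeta-\zeta^{\mathrm T}A\xi|\le\xi^{\mathrm T}A\xi+\zeta^{\mathrm T}A\zeta\qquad(\xi,\zeta\in\mathbb R^n). \tag{4}$$
Such a map is monotone. Put $q(x,y)=\langle G(x)-G(y),x-y\rangle$.

**Lemma 1** *If $G$ is $\theta$-sectorial, then every compactly supported Lipschitz curve $x:\mathbb R\to\mathbb R^n$ satisfies*
$$\tau\Big|\int\langle G(x(t)),x'(t)\rangle\,dt\Big|\le\frac1\pi\iint_{s<t}\frac{q(x(s),x(t))}{(t-s)^2}\,ds\,dt. \tag{5}$$

*Proof*: By mollification and dominated convergence, we may assume that $G$ and $x$ are smooth. Let $X(t,y)$ be the Poisson extension of $x$ to $y>0$, and let $Y=G(X)$. By (4),
$$\tau\,|\langle Y_t,X_y\rangle-\langle Y_y,X_t\rangle|\le\langle Y_t,X_t\rangle+\langle Y_y,X_y\rangle .$$
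Integrate over the half-plane. There are no boundary terms at infinity, because $Y$ is bounded and $\nabla X=O((t^2+y^2)^{-1})$.

The expression inside the modulus is $\partial_t\langle Y,X_y\rangle-\partial_y\langle Y,X_t\rangle$. Its integral is $\int\langle G(x),x'\rangle\,dt$.

Since $X$ is harmonic, the right side integrates to $\int\langle G(x(t)),-X_y(t,0)\rangle\,dt$. Substituting
$$-X_y(t,0)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{x(t)-x(s)}{(t-s)^2}\,ds$$
and symmetrizing in $s$ and $t$ gives (5). □

We next pass to sequences. For $v=(v_k)_{k\ge0}$ and $\lambda>1$, put
$$\|v\|_\lambda^2=\sum_k\lambda^{2k}\|v_k\|^2,\qquad \hat v(\omega)=\sum_k\lambda^kv_ke^{-\mathrm ik\omega}.$$
For $0<\eta\le1/2$, define $c_1=(1+\log(2/\eta))/\pi$, $c_j=1/(\pi(j^2-1))$ for $j\ge2$, and
$$m(\omega)=\tau(1-\lambda^{-1}e^{-\mathrm i\omega})+2\sum_{j\ge1}c_j(1-\lambda^{-j}\cos j\omega). \tag{6}$$

**Lemma 2** *Let $G$ be $\theta$-sectorial and $L_G$-Lipschitz, with $G(0)=0$. If $\|v\|_\lambda<\infty$ and $f_k=G(v_k)$, then*
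$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\langle\hat f,m\hat v\rangle\,d\omega\ge-C\eta L_G\|v\|_\lambda^2 . \tag{7}$$

*Proof*: We first show that every finitely supported sequence on $\mathbb Z$ satisfies
$$\tau\sum_k\langle f_k,v_k-v_{k-1}\rangle+\sum_{j\ge1}c_j\sum_kq(v_k,v_{k+j})+C\eta L_G\sum_k\|v_k\|^2\ge0. \tag{8}$$
Let $x(t)=v_k$ on the plateau $[k,k+1-\eta]$. Let it move linearly to $v_{k+1}$ on the ramp $[k+1-\eta,k+1]$. Monotonicity gives
$$\int\langle G(x),x'\rangle\,dt\le\sum_k\langle f_k,v_k-v_{k-1}\rangle .$$
By Lemma 1, it remains to bound the double integral in (5). There are three kinds of pairs $s<t$.

(a) Both lie in one interval $[k,k+2-\eta]$. There the function $\phi(t)=\langle G(x(t)),v_{k+1}-v_k\rangle$ is nondecreasing, with total increment $q(v_k,v_{k+1})$. Also
$$q(x(s),x(s+d))\le\min\{1,d/\eta\}\,\big(\phi(s+d)-\phi(s)\big).$$
The last factor has integral at most $d\,q(v_k,v_{k+1})$ in $s$. Dividing by $\pi d^2$ and integrating over $0<d<2$ gives $c_1q(v_k,v_{k+1})$.

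(b) They lie on plateaus $k$ and $k+j$, where $j\ge2$. Their total weight is at most $\pi^{-1}\log(j^2/(j^2-1))\le c_j$.

(c) In every remaining case, one of them lies on a ramp and $t-s\ge1/2$. Use $q(x(s),x(t))\le2L_G(\|x(s)\|^2+\|x(t)\|^2)$. Each unit interval contains one ramp of length $\eta$, so these pairs contribute at most $C\eta L_G\sum_k\|v_k\|^2$.

This proves (8), which extends to square-summable sequences by continuity.

Now extend the given $v$ by zero. Apply (8) to $v_k\mathbf 1_{k\ge a}$, multiply by $\lambda^{2a}-\lambda^{2a-2}$, and sum over $a\in\mathbb Z$. Because $G(0)=0$, each product $\langle f_k,v_l\rangle$ receives the weight
$$\lambda^{2\min(k,l)}=\lambda^k\lambda^l\lambda^{-|k-l|}.$$
The sums converge absolutely, and Parseval's identity gives (7). □

In the next two lemmas we fix a level of a plan and take $\eta=e^{-5\ell}$ in (6). Note that $\tau\le\ell$, $\nu\ge e^{-3\ell/2}$ and $|m|\le C\ell$.

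**Lemma 3** *The parameter $\alpha$ exists, and $\Psi$ has no zeros or poles in $|z|\le\lambda$. At $z=\lambda e^{-\mathrm i\omega}$,*
$$r/4\le|\Psi|\le8\Lambda r,\qquad \operatorname{Re}(\Psi\overline m)\ge r\nu^2/8. \tag{9}$$

*Proof*: We have $\nu=a_0\le b_0\le1$ and
$$\ell^4\nu=a_1\le b_1\le a_2\le\dots\le b_I\le\ell^{-4}.$$
By telescoping, both $\prod(1+b_i)/(1+a_i)$ and $\prod(1+\nu/a_i)/(1+\nu/b_i)$ are at most $4$. Hence
$$V(1)\ge1/4,\qquad V(\nu)\le4V(0). \tag{10}$$
For $\alpha=0$, the ratio $V(1)/V(\nu)$ equals $1$. For $\alpha=1$, use (10) and $1+\gamma\ge1/p(\theta)-2/\ell$ to get
$$\frac{V(1)}{V(\nu)}\ge\frac{e^{\gamma I/\ell}}{16\nu}\ge\frac{\ell^{-8}\nu^{-1-\gamma}}{16e}\ge\frac{\ell\Lambda}{16e^4}\ge2\Lambda .$$
So $\alpha$ exists by continuity.

The map $\sigma=(\lambda-z)/(\lambda+z)$ sends the closed disc to $\{\operatorname{Re}\sigma\ge0\}\cup\{\infty\}$, where $V$ has no zeros or poles. On the circle, $\sigma=\mathrm it$ with $t=\tan(\omega/2)$. Since $V(0)\le|V(\mathrm it)|\le1$, the bounds on $|\Psi|$ follow from (10).

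For the last inequality, by symmetry and continuity it suffices to treat $0<\omega<\pi$. We compare the arguments of $m$ and $\Psi$.

*The argument of $m$.* We have $\operatorname{Im}m=\tau\lambda^{-1}\sin\omega$ and $\operatorname{Re}m\ge(\tau+1)(1-\lambda^{-1})$. Thus
$$|m|\ge\nu,\qquad 0\le\arg m\le\pi/2-\nu. \tag{11}$$
Partial fractions and the series for $\log(1-z)$ give
$$2\sum_{j\ge2}c_j(1-\cos j\omega)=\Big(1-\frac\omega\pi\Big)\sin\omega+\frac{1-\cos\omega}{2\pi}.$$
Also $1-\lambda^{-j}\cos j\omega\le1-\cos j\omega+\min\{1,2\nu j\}$. Therefore
$$\operatorname{Re}m\le\sin\omega+C\ell(1-\cos\omega+\nu).$$
It follows that $\tan\arg m\ge\tau/(1+E)$, where $E=C_1\ell(t+\nu/t)$ and $C_1$ is absolute. Put $\varphi=\pi/2-\theta=\arctan\tau$. Concavity of the arctangent gives
$$\arg m\ge\varphi/(1+E). \tag{12}$$

*The argument of $\Psi$.* The factor of $V$ with $i=0$ has a nonnegative argument, which is at most
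$$\arctan(t/\nu)-\arctan t\le\pi/2-\nu .$$
The other factors have total argument
$$\Phi=\sum_{i=1}^I\int_{\log a_i}^{\log b_i}\frac{du}{2\cosh(u-\log t)} .$$
On the real line, the integrand has integral $\pi/2$ and total variation $1$. The intervals of integration occupy at most a fraction $\gamma$ of consecutive intervals of length $1/\ell$. Hence $\Phi\le\gamma\pi/2+1/\ell$.

Integrating instead over the whole range from $\log(\ell^4\nu)$ to $\log\ell^{-4}$ gives
$$\Phi\le\ell^{-4}\min\{t/\nu,1/t\}\le2C_1\ell^{-3}/E .$$

We claim that $\Phi\le\arg m$. This is clear if $\gamma=0$. Otherwise $\varphi>3/\ell$, and we use (12).

- If $E\le1/\ell$, then $\Phi\le\varphi-2/\ell\le\varphi/(1+E)$.
- If $E>1/\ell$, then $\varphi/(1+E)\ge\ell^{-2}/E\ge\Phi$.

Together with (11), this gives $|\arg\Psi-\arg m|\le\pi/2-\nu$. So $\operatorname{Re}(\Psi\overline m)\ge(r/4)\nu\sin\nu\ge r\nu^2/8$. □

**Lemma 4** *Let $G$ be $\theta$-sectorial, with $G(0)=0$ and Lipschitz constant $L_G\le2e^\ell r$. Suppose that*
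$$G(v_k)+\sum_{i=0}^k\psi_iv_{k-i}=d_k\qquad(0\le k\le K). \tag{13}$$
*Then $\|v\|_{\lambda,K}\le\Gamma\|d\|_{\lambda,K}$, where $\Gamma=C\ell/(r\nu^2)$ and the norms are restricted to $k\le K$.*

*Proof*: Consider (13) for all $k\ge0$, with $G$ replaced by $sG$, $0\le s\le1$. The map $u\mapsto\psi_0u+sG(u)$ is continuous and strongly monotone, hence bijective. So $d_0,\dots,d_k$ determine $v_k$ uniquely.

Suppose first that $\|d\|_\lambda$ and $\|v\|_\lambda$ are finite. Substitute $\hat f=\hat d-\Psi\hat v$ in Lemma 2 and use (9):
$$\frac{r\nu^2}8\|v\|_\lambda^2\le C\ell\|d\|_\lambda\|v\|_\lambda+Ce^{-4\ell}r\|v\|_\lambda^2 .$$
Since $\nu^2\ge e^{-3\ell}$, we obtain $\|v\|_\lambda\le\Gamma\|d\|_\lambda$, uniformly in $s$.

Call $s$ *good* if $\|d\|_\lambda<\infty$ implies $\|v\|_\lambda<\infty$. For good $s$, setting $d_k=0$ for $k>K$ proves the truncated estimate. The value $s=0$ is good, because $1/\Psi$ is analytic on $|z|\le\lambda$.

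Let $s$ be good and let $|s'-s|\Gamma L_G\le1/2$. A solution for $s'$ solves the system for $s$ with right side $d_k-(s'-s)G(v_k)$. Hence
$$\|v\|_{\lambda,K}\le\Gamma\|d\|_\lambda+\tfrac12\|v\|_{\lambda,K}$$
for every $K$, so $s'$ is good. Finitely many such steps reach $s=1$. □

Call a plan *valid* if $r_0\le\mu$, $r_J\ge L$, and $\theta_j\ge\theta_W(r_j)$ for all $j<J$.

**Lemma 5** *Under Assumption H, a step of a valid plan multiplies $\|TF(y)\|$ by at most $3/4$. It uses at most*
$$\ell^{17J}\prod_{j<J}(r_{j+1}/r_j)^{p(\theta_j)} \tag{14}$$
*evaluations of $F$.*

*Proof*: Level $j<J$ calls the next level at most $2\ell^{12}(r_{j+1}/r_j)^{p(\theta_j)}$ times, and level $J$ uses $\lceil\ell^3\rceil$ evaluations. This gives (14).

A step uses only evaluations and fixed linear combinations. It therefore commutes with the change of variables $x\mapsto Tx$, and we may assume that $T$ is the identity.

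Put $Q=e^{6\ell}$ and $\varepsilon_j=Q^{-5(j+1)}$. We prove by downward induction that $u=S_j(w)$ satisfies
$$\|F_y(u)+2r_ju-w\|\le\varepsilon_j\|w\|. \tag{15}$$
For $j=J$, each iteration at least halves the residual because $r_J\ge L$. This suffices, since $\log(1/\varepsilon_J)\le C\ell^2$.

Let $j<J$ and $r=r_j$. Let $\bar u$ solve $F_y(\bar u)+2r\bar u=w$, so that $r\|\bar u\|\le\|w\|/2$. The map
$$G(v)=F_y(\bar u+v)-F_y(\bar u)+rv$$
has Jacobians with field of values in $W+r$, so Lemma 4 applies to it. Put
$$v_k=u_k-\bar u,\qquad \rho_k=F_y(u_k)+2r_{j+1}u_k-w_k .$$
By (2) and (3), equation (13) holds with
$$d_k=\rho_k+\Big(r-\sum_{i\le k}\psi_i\Big)\bar u .$$
The coefficients of $\bar u$ have generating function $(r-\Psi(z))/(1-z)$. It is analytic on $|z|\le\lambda$ and bounded by $9\Lambda r/(2\nu)$ on the circle. Apply Parseval's identity and Lemma 4. Using $\sum_{i\ge0}\lambda^{-2i}\le1/\nu$ and $\Lambda\nu^{-3}\le e^{11\ell/2}$, we get
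$$r\|v_k\|\le Q\Big(\lambda^{-k}\|w\|+\max_{i\le k}\|\rho_i\|\Big). \tag{16}$$
By (9) and the Cauchy–Schwarz inequality, we also have $\sum|\psi_i|\le8\Lambda r\nu^{-1/2}\le e^{2\ell}r$.

Suppose that $r\|u_i\|\le3Q\|w\|$ for all $i<k$. Then for $i\le k$ we have $\|w_i\|\le Q^2\|w\|$, and so
$$\|\rho_i\|\le\varepsilon_{j+1}Q^2\|w\|=\varepsilon_jQ^{-3}\|w\| .$$
Now (16) gives $r\|u_k\|\le3Q\|w\|$. These bounds therefore hold for every $k$.

Since $L+2r\le Qr$, the residual of $u_k$ in (15) is at most $(Q^2\lambda^{-k}+\varepsilon_j/Q)\|w\|$. At the last index, $\lambda^{-k}\le e^{-\ell^3}$. This proves (15).

Finally, take $j=0$ and $w=-F(y)$. Then $\|F(y+u)+2r_0u\|\le\varepsilon_0\|F(y)\|$, and strong monotonicity gives
$$\|u\|\le\frac{(1+\varepsilon_0)\|F(y)\|}{\mu+2r_0}.$$
As $r_0\le\mu$, we conclude that $\|F(y+u)\|\le(\tfrac23+2\varepsilon_0)\|F(y)\|\le\tfrac34\|F(y)\|$. □

The next lemma relates the product in (14) to the Green function. It is an estimate of the classical Ahlfors–Beurling type. For the facts on subharmonic functions used below, see [19].

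**Lemma 6** *We have $\kappa\le16N_W^2$. Moreover, let $\Lambda\ge4$ and $r_j=r_0\Lambda^j$, where $r_0\le\mu<r_1$ and $r_{J-1}<L\le r_J$. Then*
$$\prod_{j<J}\Lambda^{p(\theta_W(r_j))}\le2^J\Lambda^3N_W. \tag{17}$$

*Proof*: By symmetry and convexity, $\mu\in W$. Extend $g$ by zero on $W$, so that it is continuous and subharmonic on $\mathbb C$. Put
$$D=\max_W|z-\mu|,\qquad \bar g(t)=\max_{|z-\mu|\le t}g(z).$$
Then $g_W\le\bar g(\mu)$. The set $W$ contains a segment of length $D$ with endpoint $\mu$. Comparison with the Green function of this segment gives $\bar g(D)\le\log(3+\sqrt{10})<2$.

Let $0<t<t'\le D$, and let $\vartheta$ be the largest value of $\arg(z-\mu)$ over $z\in W$ with $|z-\mu|\ge t'$. In the disc $|z-\mu|\le t'$, the radii at angles $\pm\vartheta$ lie in $W$. They cut the disc into sectors of opening at most $2\pi-2\vartheta$.

Map each sector onto the unit half-disc by a power. The harmonic measure of the semicircle at a point $w$ is at most $4|w|/\pi$. The maximum principle therefore gives
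$$\bar g(t)\le\frac4\pi\Big(\frac t{t'}\Big)^{p(\vartheta)}\bar g(t'). \tag{18}$$
If $D>\mu$, this yields $g_W\le(8/\pi)\sqrt{\mu/D}$. Since $\kappa\le2(1+D/\mu)$, the first assertion follows in all cases.

Inequality (17) is trivial for $J\le3$. For $J\ge4$ we have $\mu<r_{J-2}<L/4\le D$. Apply (18) with $t=r_j$ and $t'=r_{j+1}$, where $1\le j\le J-3$.

A point $z\in W$ with $|z-\mu|<t'$ has $\arg(z+r_{j+2})\le1/\Lambda$. Every other point of $W$ has $\arg(z+r_{j+2})\le\vartheta$. Thus $\theta_W(r_{j+2})\le\vartheta+1/\Lambda$. Since $(4/\pi)\Lambda^{1/\Lambda}\le2$,
$$\bar g(r_j)\le2\Lambda^{-p(\theta_W(r_{j+2}))}\,\bar g(r_{j+1}).$$
Multiplying these inequalities gives
$$g_W\le2^{J-2}\prod_{j=3}^{J-1}\Lambda^{-p(\theta_W(r_j))}.$$
Each of the three remaining factors in (17) is at most $\Lambda$. □

**Theorem 1** *Suppose that Assumption H holds, and let $M=16+N_W(1+\log\chi)^2$. For $0<\varepsilon\le1/2$, Algorithm 1 returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ after at most*
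$$M\exp\big(C\sqrt{\log M\,\log\log M}\big)\log(1/\varepsilon) \tag{19}$$
*evaluations of $F$. It stores $O(\log^2M)$ vectors. The constants are absolute.*

*Proof*: We show that Step 5 accepts a point whenever $B$ is large enough. Assume $B\ge4N_W$, so that $\kappa\le B^2=\Lambda^{2h}$ by Lemma 6.

Choose $i$ and $J$ so that the shifts satisfy the conditions of Lemma 6. Then $\Lambda^J<\kappa\Lambda^2$, so $J\le4h$. Since $\mu/\chi\le r_*\le L\chi$, we have $|i|\le1+\log(\kappa\chi)$.

Let $\theta_j$ be the least positive multiple of $\pi/(2h)$ that is at least $\theta_W(r_j)$. These angles are nonincreasing, the plan is valid, and $p(\theta_j)\le p(\theta_W(r_j))+1/h$. By (14) and (17), one step costs at most
$$\ell^{68h}\,2^{4h}\Lambda^7N_W\le N_W\exp\big(C\sqrt{\ell\log\ell}\big).$$

Since $x^*\in\Omega$, we have $\|P_\Omega y-x^*\|\le\|y-x^*\|$. It follows that $\|TF(P_\Omega y)\|\le\kappa\chi\|TF(y)\|$. After $K$ steps, Lemma 5 therefore gives
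$$\|F(P_\Omega y)\|\le\kappa\chi^2(3/4)^K\|F(x_k)\| .$$
So $C\log(\kappa\chi)$ steps halve the residual.

The allowance for this plan is $B/(1+|i|)$, and $\log\kappa\le\ell$. Hence the plan is included in Step 3 and succeeds whenever $B\ge M\exp(C\sqrt{\ell\log\ell})$. For a sufficiently large absolute constant $C_2$, this holds for all
$$B\ge B^*=M\exp\big(C_2\sqrt{\log M\,\log\log M}\big).$$
We also take $C_2$ so large that $B^*\ge e^{\ell_0}$.

Thus $B$ never exceeds $2B^*$. There are $O(\log B^*)$ unsuccessful passes and at most $\lceil\log_2(1/\varepsilon)\rceil$ successful ones.

For each $i$ there are at most $\binom{5h}{h}\le2^{5h}$ plans. A pass therefore costs at most
$$2^{5h}\sum_{|i|<B}\Big(1+\frac B{1+|i|}\Big)\le C\,2^{5h}\ell B$$
evaluations. This proves (19), and Remark 1 gives the storage bound. □

The lower bound combines the resisting-oracle method (see [20]) with the Bernstein–Walsh argument.

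**Theorem 2** *Let $W$ be admissible, $n\ge2k+2$, $\Omega=\mathbb R^n$ and $x_0=0$. Consider any deterministic method that may know $W$, makes $k$ evaluations and returns a point $x$. There is an affine map $F$ with $\mathcal W(F')\subseteq W$ for which*
$$\|F(x)\|\ge e^{-kg_W}\|F(x_0)\| .$$

*Proof*: Let $\omega_0$ be the harmonic measure at $0$ for the complement of $W$ in the Riemann sphere. Let $P$ be a polynomial of degree at most $k$ with $P(0)=1$. The function $\log|P|-kg$ is subharmonic on that complement, including at infinity. Hence $-kg_W\le\int\log|P|\,d\omega_0$, and Jensen's inequality gives
$$\int|P|^2\,d\omega_0\ge e^{-2kg_W}. \tag{20}$$

Compress multiplication by $z$ in $L^2(\omega_0)$ to the polynomials of degree at most $k$. Let $H$ be its matrix in the basis of orthonormal polynomials. Then $H$ is upper Hessenberg and $\mathcal W(H)\subseteq W$. It is real because $\omega_0$ is symmetric.

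For a matrix $U=(u_0,\dots,u_k)$ with orthonormal columns, put
$$F(x)=UHU^{\mathrm T}x+\mu(x-UU^{\mathrm T}x)-u_0 .$$
Then $\mathcal W(F')\subseteq W$ and $\|F(0)\|=1$.

Denote the queries by $y_0,\dots,y_{k-1}$ and the output by $y_k$. After seeing $y_i$, choose $u_i$ orthogonal to $y_0,\dots,y_i$ and to $u_0,\dots,u_{i-1}$. The dimension permits this. Since $H$ is Hessenberg, $F(y_i)$ depends only on the columns $u_0,\dots,u_i$, so all answers are consistent with the final $U$.

The output is orthogonal to $u_k$, so $U^{\mathrm T}y_k$ represents a polynomial $R$ of degree less than $k$. Then $U^{\mathrm T}F(y_k)$ represents $zR(z)-1$, and (20) completes the proof. □

**Remark 2** The proofs also give the following formula, uniformly in $W$ as $\kappa\to\infty$:
$$\log N_W=\int_\mu^L\frac{\pi}{2\pi-2\theta_W(r)}\,\frac{dr}r+O\big(\sqrt{\log\kappa\,\log\log\kappa}\big). \tag{21}$$
To see this, take $\ell=2\log\kappa$ and $\log\Lambda=\sqrt{\ell\log\ell}$. Use the shifts of Lemma 6 and the angles $\max\{\theta_W(r_j),1/\ell\}$. Lemma 6 bounds $N_W$ from below. Lemma 5 and Theorem 2 together bound $N_W$ from above by four times (14). The logarithms of both products are Riemann sums for the monotone integrand in (21), with error $O(\log\Lambda)$.

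We do not know whether the subpolynomial factor in (19) can be replaced by a constant, even when $W$ is known.

## EXAMPLES

In each case we count the evaluations needed to halve the residual, assuming that (1) is solvable.

**Example 1** Let
$$W=\{z:\ \mu\le\operatorname{Re}z\le1,\ (\operatorname{Im}z)^2\le\delta\operatorname{Re}z\},\qquad \mu\le\delta\le1 .$$
Such parabolic regions are typical of discretized convection–diffusion operators. For $\mu\le r\le1$ we have $\tan\theta_W(r)=\frac12\sqrt{\delta/r}$.

By (21) and Theorems 1 and 2, the optimal deterministic count in high dimension is $\kappa^{o(1)}\sqrt\delta/\mu$ as $\mu\to0$. This holds for the whole nonlinear class, however rough the Jacobian. The extragradient bound is of order $1/\mu$.

**Example 2** Let $W$ be the convex hull of the points $1+K^se^{\pm\mathrm i\pi(1-s)/2}$, $0\le s\le1$. As $K\to\infty$, we have $\kappa\sim2K$ and $\theta_W(K^s)\to\pi(1-s)/2$ for $0<s<1$.

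The exponent in (21) is then $\int_0^1ds/(1+s)=\log2$. The optimal deterministic count in high dimension is $\kappa^{\log2+o(1)}$. Here the opening angle changes at every scale, and any single enclosing sector with vertex at $0$ gives only the exponent $1$.

**Example 3** Let $F=H\nabla f$, where $H$ is an unknown symmetric positive definite matrix and $f$ is twice continuously differentiable. Suppose that the eigenvalues of $H\nabla^2f(x)$ lie in $[1,K]$ for all $x$, where $K>1$.

This map need not be monotone. Nevertheless, Assumption H holds with $T=H^{-1/2}$ and $W=[1,K]$. Without knowing $H$ or $K$, Algorithm 1 needs at most $\big(\sqrt K\,(1+\log\operatorname{cond}H)^2\big)^{1+o(1)}$ evaluations.
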